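# A Duality-Free Proof of the Exactness of K-Adaptability under Objective Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The K-adaptability approach restricts a two-stage robust problem to K second-stage policies that are selected in advance. Hanasusanto, Kuhn and Wiesemann showed that this restriction is lossless for binary recourse and polytopic uncertainty that enters only the objective, and does so linearly. It suffices that K exceeds either the dimension of the recourse set or the rank of the second-stage cost matrix. Their proof combines the min-max theorem with Carathéodory's theorem. We prove the full result using only the fact that a homogeneous linear system with more unknowns than equations has a nonzero solution. The proof covers every finite recourse set and every nonempty convex uncertainty set. It also shows that D + 1 policies suffice for costs that are quasiconcave in the uncertain parameters, provided that D linear functions of these parameters determine the ranking of the policies.

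*Key words:* robust optimization, two-stage problems, K-adaptability, Radon partitions

## 1. Introduction

In two-stage robust optimization, some decisions may be postponed until the uncertain parameters are known. When these decisions are discrete, the number of possible responses is typically exponential in the problem size. Bertsimas and Caramanis (2010) suggest preparing only $K$ responses and using the best one once the scenario is observed. This raises the question of how large $K$ must be before nothing is lost.

We consider this question for problems whose uncertainty is confined to the objective:

$$
\begin{array}{ll}
\text{minimize} & \displaystyle \varphi(\boldsymbol x)=\sup_{\boldsymbol\xi\in\Xi}\ \min_{\boldsymbol y\in\mathcal Y(\boldsymbol x)}\ \boldsymbol\xi^\top(\boldsymbol C\boldsymbol x+\boldsymbol Q\boldsymbol y)\\
\text{subject to} & \boldsymbol x\in\mathcal X.
\end{array}
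\tag{$\mathcal{PO}$}
$$

Here $\mathcal Y(\boldsymbol x)=\{\boldsymbol y\in\mathcal Y:\boldsymbol T\boldsymbol x+\boldsymbol W\boldsymbol y\le\boldsymbol h\}$ collects the policies that are feasible after the first-stage decision $\boldsymbol x$. Throughout, $\mathcal X\subseteq\mathbb R^N$ is arbitrary, $\mathcal Y\subseteq\mathbb R^M$ is finite, $\Xi\subseteq\mathbb R^n$ is nonempty and convex, and the remaining data have matching dimensions. For an integer $K\ge1$, the associated K-adaptability problem is

$$
\begin{array}{ll}
\text{minimize} & \displaystyle \sup_{\boldsymbol\xi\in\Xi}\ \min_{k=1,\dots,K}\ \boldsymbol\xi^\top(\boldsymbol C\boldsymbol x+\boldsymbol Q\boldsymbol y^k)\\
\text{subject to} & \boldsymbol x\in\mathcal X,\quad \boldsymbol y^1,\dots,\boldsymbol y^K\in\mathcal Y(\boldsymbol x).
\end{array}
\tag{$\mathcal{PO}_K$}
$$

Hanasusanto et al. (2015) study the case where $\mathcal Y\subseteq\{0,1\}^M$ and $\Xi$ is a polytope. Their main structural result, Theorem 1 of that paper, states that the two optimal values agree whenever $K\ge\min\{\dim\mathcal Y,\operatorname{rk}\boldsymbol Q\}+1$. The authors pass to convex combinations of policies by the min-max theorem, shorten an optimal combination by Carathéodory's theorem, and return by a second use of the min-max theorem. Buchheim and Kurtz (2017) likewise combine duality with Carathéodory's theorem for problems without a first stage, and Kurtz (2021) derives approximation guarantees along this route. Subramanyam et al. (2020) establish exactness results for mixed-integer recourse.

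A second route counts constraints. Drezner (1982) gives a short proof that a convex minimax problem in $n$ variables is determined by $n+1$ of its functions, and Calafiore and Campi (2005) bound the number of support constraints of a convex program by its dimension. Kurtz (2024, Theorem 2) applies the latter result to an epigraph formulation. He concludes that $n+1$ policies suffice for compact problem data and continuous costs that are concave in $\boldsymbol\xi$, and he remarks that a change of parameters leads to a bound in terms of the rank. Counting the parameter directions that affect the costs can, however, overshoot the bound of Hanasusanto et al.

**Example 1** *Let $\mathcal X=\{1\}$, $\mathcal Y(1)=\mathcal Y=\{0,1\}^2$ and $\Xi=[-1,1]^2$. Take the first-stage cost $\xi_2-\xi_1/2$ and the second-stage cost $\xi_1(y_1+y_2)$. The total costs vary in two directions of $\boldsymbol\xi$, which suggests three policies. Yet $\operatorname{rk}\boldsymbol Q=1$, and the two policies $(0,0)^\top$ and $(1,0)^\top$ attain the optimal value $1$. The parameter $\xi_2$ shifts all costs equally and has no bearing on which policy is cheapest.*

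Our proof adapts the argument by which Radon (1921) proved Helly's theorem: choose one point for each omitted set, find an affine dependence among these points, and split the dependence by sign. Its closest relative in optimization is the support rank lemma of Schildbach et al. (2013), which carries out such an argument in the subspace on which the constraints depend. Zhang et al. (2015) give related bounds for structured constraints. These refined counts could also be applied to an epigraph formulation of $\mathcal{PO}$, but they concern optimizers of auxiliary convex programs, whose existence and uniqueness must then be addressed.

We use no such optimizers. The observation that we add to Radon's argument is that its two convex combinations need not coincide, or even produce the same costs. They only need to agree on a cheapest policy. This has two consequences.

1. We obtain a short proof of the full theorem of Hanasusanto et al. It treats the dimension bound and the rank bound at once, and it invokes no theorem of duality, convex geometry or topology.
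2. The same proof applies to quasiconcave costs, where the relevant dimension is the number of linear functions of $\boldsymbol\xi$ needed to rank the policies.

Our scope is limited to exactness under objective uncertainty. We do not revisit the complexity results or the mixed-integer reformulations of Hanasusanto et al. Nor does our proof produce the convex-hull formulation on which the algorithms of Buchheim and Kurtz (2017) rest.

Sections 2 and 3 treat linear and quasiconcave costs, respectively, and Section 4 concludes. Complete proofs follow the references, in the E-Companion.

**Notation** Vectors and matrices are set in bold. We write $\mathbf e_k$ for the $k$th unit vector, $\mathbf e$ for the all-ones vector, $\dim$ for affine dimension and $\operatorname{rk}$ for rank. For a real number $a$, we set $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. Optimal values are infima, and a minimum or infimum over the empty set is $+\infty$.

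## 2. The K-Adaptability Problem with Linear Costs

The following statement contains Theorem 1 of Hanasusanto et al. (2015), which is the case of binary policies and a polytopic uncertainty set.

**Theorem 1** *Let $\mathcal Y$ be finite, let $\Xi$ be nonempty and convex, and let $K\ge\min\{\dim\mathcal Y,\operatorname{rk}\boldsymbol Q\}+1$. Then $\mathcal{PO}_K$ and $\mathcal{PO}$ have the same optimal value. Moreover, every $\boldsymbol x\in\mathcal X$ with $\mathcal Y(\boldsymbol x)\neq\emptyset$ extends to a feasible solution of $\mathcal{PO}_K$ with objective value $\varphi(\boldsymbol x)$.*

The proof considers a smallest set of policies that guarantees the cost $\varphi(\boldsymbol x)$. For each member, there is a scenario in which all other members are too expensive. If the set is too large, two disjoint groups of these scenarios have weighted averages with a common cheapest policy. That policy's own scenario is missing from one of the groups, so the policy is too expensive at that group's average. This is impossible for a cheapest policy.

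The bound cannot be lowered in general. Instances showing this appear in Subramanyam et al. (2020) and Kurtz (2024, Example 4). We include one in which the dimension bound and the rank bound are attained together.

**Example 2** *Let $\mathcal X=\{1\}$, $\mathcal Y(1)=\mathcal Y=\{\boldsymbol 0,\mathbf e_1,\dots,\mathbf e_n\}$ and $\Xi=[-1,1]^n$. Let $\boldsymbol Q$ be the identity and $\boldsymbol C=-\mathbf e/(n+1)$, so that $\dim\mathcal Y=\operatorname{rk}\boldsymbol Q=n$. The costs of the $n+1$ policies sum to zero in every scenario and vanish at $\boldsymbol\xi=\boldsymbol 0$. Hence $\mathcal{PO}$ has value $0$. If the policy $\boldsymbol 0$ is omitted, all others cost $1/(n+1)$ at $\boldsymbol\xi=\mathbf e$. If $\mathbf e_k$ is omitted, all others cost $1/(n+1)$ at $\boldsymbol\xi=-\mathbf e_k$. Thus all $n+1$ policies are needed.*

### 2.1. Comparison with Earlier Proofs

Table 1 lists the results on which the available proofs depend.

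| Proof | Sufficient number of policies | Results invoked |
|---|---|---|
| Hanasusanto et al. (2015) | $\min\{\dim\mathcal Y,\operatorname{rk}\boldsymbol Q\}+1$, in two cases | Min-max theorem, Carathéodory's theorem, attainment of optima |
| Buchheim and Kurtz (2017) | $M$, without a first stage | Lagrangian duality, Carathéodory's theorem |
| Kurtz (2024, Theorem 2) | $n+1$, for concave costs | Support constraint theorem, attainment of optima |
| This paper | $\min\{\dim\mathcal Y,\operatorname{rk}\boldsymbol Q\}+1$, in one case | Nonzero solvability of an underdetermined homogeneous system |

**Table 1** Exactness proofs and their prerequisites.

The single fact that we use is also the first step in the usual proof of Carathéodory's theorem. Our whole argument is comparable in length to that proof alone, and it has no step corresponding to the min-max theorem.

## 3. The K-Adaptability Problem with Quasiconcave Costs

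We now replace the cost $\boldsymbol\xi^\top(\boldsymbol C\boldsymbol x+\boldsymbol Q\boldsymbol y)$ in $\mathcal{PO}$ and $\mathcal{PO}_K$ with a real-valued function $f_{\boldsymbol x}(\boldsymbol\xi,\boldsymbol y)$. The proof of Theorem 1 uses linearity for two purposes only. A policy that is too expensive in several scenarios must remain so at their weighted averages, and a few linear functions of the scenario must determine the ranking of the policies. We can take these two properties as assumptions.

**Theorem 2** *Let $\mathcal Y$ be finite, let $\Xi$ be nonempty and convex, and let $D\ge0$ be an integer. Assume that for every $\boldsymbol x\in\mathcal X$:*

*(i) the function $f_{\boldsymbol x}(\cdot,\boldsymbol y)$ is quasiconcave on $\Xi$ for each $\boldsymbol y\in\mathcal Y(\boldsymbol x)$, and*

*(ii) there is a linear map $\boldsymbol P:\mathbb R^n\to\mathbb R^D$, possibly depending on $\boldsymbol x$, such that all $\boldsymbol\xi,\boldsymbol\xi'\in\Xi$ with $\boldsymbol P\boldsymbol\xi=\boldsymbol P\boldsymbol\xi'$ satisfy*

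$$
f_{\boldsymbol x}(\boldsymbol\xi,\boldsymbol y)\le f_{\boldsymbol x}(\boldsymbol\xi,\boldsymbol y')
\iff
f_{\boldsymbol x}(\boldsymbol\xi',\boldsymbol y)\le f_{\boldsymbol x}(\boldsymbol\xi',\boldsymbol y')
\qquad\forall\boldsymbol y,\boldsymbol y'\in\mathcal Y(\boldsymbol x).
$$

*Then the conclusions of Theorem 1 hold for the costs $f_{\boldsymbol x}$ whenever $K\ge D+1$.*

**Remark 1 (Dimension of the Uncertainty Set)** *Condition (ii) always holds with $D=\dim\Xi$, since $\boldsymbol P$ can then be chosen injective on $\Xi$. Thus $\dim\Xi+1$ policies suffice for quasiconcave costs. This special case, which also follows from Helly's theorem, contains the bound of Kurtz (2024, Theorem 2).*

**Remark 2 (Nonlinear Cost Terms)** *Suppose that*

$$
f_{\boldsymbol x}(\boldsymbol\xi,\boldsymbol y)=g(\boldsymbol x,\boldsymbol\xi)+r(\boldsymbol x,\boldsymbol y)+\boldsymbol\xi^\top\boldsymbol Q\boldsymbol y,
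$$

*where $g$ is concave in $\boldsymbol\xi$ and $r$ is arbitrary. Then (i) holds. Since $g$ cancels in cost differences, (ii) holds if the rows of $\boldsymbol P$ form a basis of $\operatorname{span}\{\boldsymbol Q(\boldsymbol y-\boldsymbol y'):\boldsymbol y,\boldsymbol y'\in\mathcal Y\}$. The bound of Theorem 1 therefore remains valid for these costs.*

## 4. Conclusion

For finite recourse sets, convex uncertainty sets and linear objective uncertainty, the exactness of K-adaptability follows from one linear dependence among scenarios. The argument also explains the form of the bound. Both $\dim\mathcal Y$ and $\operatorname{rk}\boldsymbol Q$ limit the number of linear functions of the scenario that are needed to rank the policies. The first-stage cost is absent from the bound because it never changes this ranking.

## E-Companion: Proofs

**Proof of Theorem 1.** Fix $\boldsymbol x\in\mathcal X$, and write $v=\varphi(\boldsymbol x)$ and $f(\boldsymbol\xi,\boldsymbol y)=\boldsymbol\xi^\top(\boldsymbol C\boldsymbol x+\boldsymbol Q\boldsymbol y)$. We may assume that $\mathcal Y(\boldsymbol x)\ne\emptyset$, since otherwise $\boldsymbol x$ has value $+\infty$ in both problems. Restricting the available policies cannot lower the worst-case cost, so it suffices to find $K$ policies in $\mathcal Y(\boldsymbol x)$ with worst-case cost at most $v$.

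Choose a smallest nonempty set $\{\boldsymbol y^1,\dots,\boldsymbol y^m\}\subseteq\mathcal Y(\boldsymbol x)$ such that

$$
\min_{j=1,\dots,m} f(\boldsymbol\xi,\boldsymbol y^j)\le v\qquad\forall\boldsymbol\xi\in\Xi.
\tag{EC.1}
$$

Such a set exists because the finite set $\mathcal Y(\boldsymbol x)$ itself qualifies. If $m\le K$, we repeat policies as needed and are done. Suppose that $m>K$. By minimality, for each $k=1,\dots,m$ there is a scenario $\boldsymbol\xi^k\in\Xi$ with

$$
f(\boldsymbol\xi^k,\boldsymbol y^j)>v\qquad\forall j\ne k.
\tag{EC.2}
$$

The space $V=\operatorname{span}\{\boldsymbol Q(\boldsymbol y-\boldsymbol y'):\boldsymbol y,\boldsymbol y'\in\mathcal Y\}$ is the image under $\boldsymbol Q$ of a space of dimension $\dim\mathcal Y$. Hence $\dim V\le\min\{\dim\mathcal Y,\operatorname{rk}\boldsymbol Q\}\le K-1$, and the conditions

$$
\sum_{k=1}^m\lambda_k=0,\qquad \sum_{k=1}^m\lambda_k\boldsymbol\xi^k\perp V
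\tag{EC.3}
$$

amount to at most $K$ homogeneous linear equations in $m>K$ unknowns. Take a solution $\boldsymbol\lambda\ne\boldsymbol 0$. By the first equation, we can scale it so that $\sum_k\lambda_k^+=\sum_k\lambda_k^-=1$. Since $\Xi$ is convex, it contains

$$
\boldsymbol\xi^+=\sum_{k=1}^m\lambda_k^+\boldsymbol\xi^k
\qquad\text{and}\qquad
\boldsymbol\xi^-=\sum_{k=1}^m\lambda_k^-\boldsymbol\xi^k .
$$

As $\boldsymbol\xi^+-\boldsymbol\xi^-\perp V$, each cost difference $f(\boldsymbol\xi,\boldsymbol y)-f(\boldsymbol\xi,\boldsymbol y')=\boldsymbol\xi^\top\boldsymbol Q(\boldsymbol y-\boldsymbol y')$ takes the same value at $\boldsymbol\xi^+$ and $\boldsymbol\xi^-$. Some policy $\boldsymbol y^j$ is therefore cheapest among $\boldsymbol y^1,\dots,\boldsymbol y^m$ in both scenarios, and by (EC.1) it costs at most $v$ in both. But $\lambda_j^s=0$ for at least one sign $s\in\{+,-\}$, and for this sign (EC.2) gives

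$$
f(\boldsymbol\xi^s,\boldsymbol y^j)=\sum_{k\ne j}\lambda_k^s\,f(\boldsymbol\xi^k,\boldsymbol y^j)>v,
\tag{EC.4}
$$

a contradiction. $\square$

**Proof of Theorem 2.** Set $f=f_{\boldsymbol x}$ and follow the previous proof through (EC.2). These steps do not use the form of the costs. In place of (EC.3), impose

$$
\sum_{k=1}^m\lambda_k=0,\qquad\sum_{k=1}^m\lambda_k\boldsymbol P\boldsymbol\xi^k=\boldsymbol 0 .
$$

These are $D+1\le K<m$ homogeneous equations, so they have a nonzero solution. Scale it and define $\boldsymbol\xi^+,\boldsymbol\xi^-\in\Xi$ as before. Then $\boldsymbol P\boldsymbol\xi^+=\boldsymbol P\boldsymbol\xi^-$. By (ii), some $\boldsymbol y^j$ is cheapest among $\boldsymbol y^1,\dots,\boldsymbol y^m$ in both scenarios, and by (EC.1) it costs at most $v$ in both.

Choose a sign $s$ with $\lambda_j^s=0$. Then $\boldsymbol\xi^s$ is a convex combination of the scenarios $\boldsymbol\xi^k$ with $k\ne j$, so (i) and (EC.2) yield

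$$
f(\boldsymbol\xi^s,\boldsymbol y^j)\ge\min_{k\ne j}f(\boldsymbol\xi^k,\boldsymbol y^j)>v,
$$

a contradiction. $\square$
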